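# Prediction with a Short Window and a Small Summary

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharan, Kakade, Liang and Valiant showed that a hidden Markov model with $n$ states and $d$ output letters can be predicted from a single trajectory, with no mixing assumption, using the frequencies of windows of length $\ell=O(\log n/\epsilon)$. The window is short, but the frequency table has $d^\ell$ entries.

We show that the table is unnecessary. A one-pass predictor whose total memory and time per observation are $\mathrm{poly}(n,d,1/\epsilon)$ reaches average KL error $\epsilon$ from the same $d^{O(\log n/\epsilon)}$ observations. More generally, for $\ell=\lceil(\ln n+4)/\epsilon\rceil$ and every $s\le \ell/2$, memory $d^{s}$ suffices with $d^{\ell-s}$ observations and $d^{\ell-s}$ total time, up to polynomial factors. These results are unconditional and assume nothing about mixing or conditioning.

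We also prove two limits. Every predictor needs $\Omega(nd)$ bits. Assuming the hardness of noisy XOR, an efficient predictor that competes with hidden Markov models on *arbitrary* sequences needs $d^{\Omega(\log n/\epsilon)}$ bits.

## 1 Windows, Summaries, and Prediction

An unknown hidden Markov model (HMM) with $n$ states emits letters $x_1,x_2,\dots$ from an alphabet of size $d$. At each step we must output a distribution for the next letter.

The main theorem of Sharan, Kakade, Liang and Valiant [1, Theorem 1] says that it is enough to count windows of length $\ell=O(\log n/\epsilon)$ and predict from the counts. For $\epsilon>1/\log^{1/4}n$, this rule has average $\ell_1$ error $\sqrt\epsilon$ after $d^{O(\ell)}$ observations, even if the chain never mixes. They also show that the window cannot be shortened by more than a constant factor. Under a conjecture on planted constraint satisfaction, they show that efficient predictors need $d^{\Omega(\log n/\epsilon)}$ observations to reach KL error $\epsilon$.

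Their predictor remembers both the window and the table of counts. The table has $n^{\Theta(\log d/\epsilon)}$ entries, although the model has only $O(n^2+nd)$ parameters. Section 1.2 of [1] asks whether these costs in space and data can be reduced, and the lower bounds there do not address space. Two questions remain:

- Can an efficient predictor reach the same accuracy from the same data using polynomial memory?
- If more memory is available, how much data does it save?

We answer the first question positively and give a tradeoff for the second. Throughout, $\mathrm{poly}$ denotes a polynomial of absolute degree in $n$, $\ell$, $\log d$ and, where it appears, $1/\eta$.

Our starting point is a statement about tables. A table $f:[d]^\ell\to\mathbb R$ has *rank at most $n$* if every matrix obtained by cutting its argument into a prefix and a suffix has rank at most $n$. The window distributions of an $n$-state HMM have this property.

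**Proposition 1 (informal).** *For every $s\le\ell/2$, a distribution on $[d]^\ell$ of rank at most $n$ can be learned to $\ell_1$ error $\eta$ in one pass over $d^{\ell-s}\,\mathrm{poly}$ independent samples, using $d^{s+1}\,\mathrm{poly}$ bits.*

The windows of a single trajectory are dependent, and their distribution may drift. Our main theorem shows that this costs only a polynomial factor.

**Theorem 1.** *Let $n,d,\ell\ge2$ and $0\le s\le \ell/2$ be integers. There is a randomized one-pass predictor using $d^{s+1}\,\mathrm{poly}$ bits of memory such that, for every HMM with at most $n$ states and $d$ letters, every initial distribution, and every*
$$T\ \ge\ d^{\ell-s}\,\mathrm{poly},$$
*the average KL error over the first $T$ steps is at most*
$$\frac{\ln n+4}{\ell}.$$
*The error is measured against the predictor that knows the HMM and the entire past. The total running time is $T\cdot d\cdot\mathrm{poly}$.*

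Taking $s=0$ and $\ell=\lceil(\ln n+4)/\epsilon\rceil$ gives the direct counterpart of the theorem of [1].

**Corollary 1.** *For every $0<\epsilon\le1$, average KL error $\epsilon$ and average $\ell_1$ error $\sqrt{2\epsilon}$ are achievable from a single trajectory of length $d^{O(\log n/\epsilon)}$. The total memory and the amortized time per observation are both $d\cdot\mathrm{poly}(n,1/\epsilon,\log d)$.*

### 1.1 Implications of Theorem 1

The closest later work is by Han, Jiang and Wu [2], who give two predictors with KL guarantees for stationary HMMs. One is a smoothed frequency table. The other is a statistically optimal mixture over hidden paths, which takes time $T^{O(n^2+nd)}$.

The comparison below takes $\ell\approx(\ln n)/\epsilon$ and omits factors polynomial in $n,d,1/\epsilon$. The second row records what the argument of [2] gives when constants are tracked. The third assumes that the mixture is summed term by term.

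| Predictor | Observations | Memory | Total time |
|---|---|---|---|
| Empirical table [1] | $d^{O(\ell)}$ | $d^{O(\ell)}$ | $d^{O(\ell)}$ |
| Smoothed table [2] | $d^{\ell}$ | $d^{\ell}$ | at least $d^{\ell}$ |
| Mixture over paths [2] | polynomial | polynomial | exponential in $n,d$ |
| **Theorem 1, $s=0$** | $d^{\ell}$ | **polynomial** | $d^{\ell}$ |
| **Theorem 1, $s\le\ell/2$** | $d^{\ell-s}$ | $d^{s}$ | $d^{\ell-s}$ |

At $s=0$, the dependence of the memory on $1/\epsilon$ falls from exponential to polynomial. Along the whole curve, the product of memory and data falls from $d^{2\ell}$ to $d^\ell$.

We have not optimized the polynomial factors. The gains appear once $d^\ell$ exceeds a fixed polynomial in $n,d,1/\epsilon$.

### 1.2 Lower bounds

The memory in Corollary 1 is optimal in $d$ up to logarithmic factors, and it must grow at least linearly in $n$.

**Proposition 2.** *Let $d$ be even and let $n$ divide $T$. Every predictor with $B$ bits of memory has average KL error at least $(1-2B/(nd))\ln2$ on some $n$-state HMM with $d$ letters.*

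Smoothed frequency tables have a further property, familiar from universal coding [3]: they compete with finite-state models on every individual sequence. An efficient predictor cannot keep this property with polynomial memory.

**Theorem 2.** *Assume Conjecture 1 of Section 5, on noisy XOR. Fix $0<\epsilon<1$, a sufficiently large $n$, and an integer $C\ge1$. Suppose a predictor $Q$ runs in time polynomial in $d$ and $T$ and satisfies*
$$\mathbb E\ln\frac{P(x)}{Q(x)}\le\epsilon T$$
*for all $T\ge d^C$, all $x\in[d]^T$ and all $n$-state HMMs $P$, where the expectation is over its coins. Then for all large $d$ it uses $d^{\Omega(\log n/\epsilon)}$ bits on inputs of length $O(d^C)$.*

Thus Corollary 1 needs the assumption that the data come from an HMM, and it cannot follow from a worst-case compression bound.

### 1.3 Future directions

We do not prove that the product $d^\ell$ is optimal for efficient predictors. Such a lower bound would have to be computational, since exponential time permits both polynomial memory and polynomial data. It would also be useful to know how much misspecification a small summary can tolerate.

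### 1.4 Related work

**Prediction from short windows.** Besides [1, 2], Park and Tu [4] extend the short-window approximation to continuous state spaces. They study the true conditional distributions and leave learning aside.

**Succinct estimates of HMMs.** Spectral methods [5] and their randomly projected variants [6] use small representations, but their guarantees depend on conditioning or other structural assumptions. Conditional samples [7] allow these assumptions to be removed [8]. One can simulate a conditional query by waiting for its prefix to recur. Along a trajectory that does not mix, however, different queries may see different distributions of the hidden state.

**Sketching.** The sketch and reconstruction formula in Section 4.1 are the streaming tensor-train approximation of Kressner, Vandereycken and Voorhaar [9]. Hur et al. [10] apply related sketches to empirical distributions. The analysis in [9] uses Gaussian matrices, which are too large for us to store. We adapt its telescoping argument to signs with limited independence, as Clarkson and Woodruff [11] used for matrices. Lemma 2 is a version of the power scheme of Halko, Martinsson and Tropp [12].

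**Low-rank distributions and bounded memory.** Normalizing by marginals before a spectral step follows [13, 14]. Our sampling of pairs combines geometric subsampling [15] with the splitting of heavy elements [16]. Similar tradeoffs between memory and samples are known for uniformity testing [17] and tensor PCA [18]. Lemma 3 is in the spirit of finite de Finetti theorems [19], and Theorem 2 is an Occam argument [20] applied to a parity construction like that of [1].

## 2 Proof Sketch of Theorem 1

Cut the trajectory into blocks of length $\ell$, and let $P_h$ be the law of a block that starts in state $h$. As in [1], we aim to predict with the average of $P_h$ over the starting states of the earlier blocks. This average has rank at most $n$, and using it costs $\ln n+O(1)$ per block on average. We estimate it in three steps.

**Removing the dependence.** We retain each block with a small, inverse polynomial probability. The retained blocks, viewed as a multiset, are close to a Poisson sample from the desired average. Their order still reflects the drift of the chain, so we use a summary that ignores order.

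**Compressing the suffix.** Write a block as $(u,v)$, where $v$ consists of the last $s$ letters. The conditional laws of $v$ given $u$ lie in a space of dimension $n$. Two blocks with the same prefix give two independent draws from one such law, and $d^s\,\mathrm{poly}$ pairs suffice to estimate the space.

We find these pairs by monitoring a hashed subset of the prefixes. A typical prefix recurs within $d^{\ell-s}\,\mathrm{poly}$ blocks. The number of pairs therefore determines the memory, and the recurrence time determines the data.

**Compressing the prefix.** Each coordinate in the estimated space defines a table of rank at most $n$ on the prefixes. We recover it from a linear sketch of polynomial size. We keep one sketch for every suffix and combine them once the space is known, so both compressions run in the same pass.

Section 4 carries out the last two steps. Appendix A proves the first and completes the proof.

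## 3 Definitions and Notation

An HMM is given by an initial distribution and nonnegative $n\times n$ matrices $A_x$, $x\in[d]$, whose sum is stochastic. The entry $A_x(h,h')$ is the probability, from state $h$, of emitting $x$ and moving to $h'$. This includes the usual model in which emissions depend only on the current state. Our lower bounds use only the usual model. For a word $w$, let $A_w$ be the corresponding product of matrices. For $w\in[d]^\ell$, let $P_h(w)=\sum_{h'}A_w(h,h')$.

A predictor outputs a distribution $Q_t$ before seeing $x_t$, and we write $Q(x)=\prod_tQ_t(x_t)$. Its *average KL error* is
$$\frac1T\sum_{t=1}^T\mathbb E\,D_{KL}\big(\Pr(x_t=\cdot\mid x_1,\dots,x_{t-1})\,\|\,Q_t\big).$$
The average $\ell_1$ error is defined in the same way. By the inequalities of Pinsker and Jensen, average KL error $\epsilon$ implies average $\ell_1$ error at most $\sqrt{2\epsilon}$.

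Our upper bounds count all memory, including random seeds and work space. Our lower bounds count only the bits carried between steps, and give the predictor a clock and random coins for free.

For a table $X:[d]^k\to\mathbb R$, the matrix $X^{(i)}$ has rows indexed by the first $i$ letters and columns by the rest. The *rank* of $X$ is the largest rank of these matrices. For a shorter word $y$, the *prefix sum* $X(y)$ is the sum of $X$ over all extensions of $y$. For tables and matrices, $\|\cdot\|_1$ and $\|\cdot\|_2$ are entrywise norms, and $\|\cdot\|$ is the operator norm. We write $Y^+$ for the pseudoinverse.

A *Poisson sample of $f\ge0$ with intensity $\mu$* is a multiset in which the multiplicities of the words $w$ are independent $\mathrm{Poi}(\mu f(w))$ variables.

We use three standard inequalities.

- **Matrix Chernoff** [21]. Let $W$ be a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $\rho$, with $\mathbb EW\succeq aI$. Then $\Pr[\lambda_{\min}(W)\le a/2]\le Ne^{-a/(8\rho)}$.
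- **Matrix Bernstein** [21]. Let $W$ be a sum of independent, centered, symmetric $N\times N$ matrices, each of norm at most $\rho$, with $\|\mathbb EW^2\|\le\sigma^2$. Then $\Pr[\|W\|\ge x]\le2N\exp(-x^2/(2\sigma^2+2\rho x/3))$.
- **Poisson approximation** [22]. The total variation distance between $\mathrm{Bin}(c,\xi)$ and $\mathrm{Poi}(c\xi)$ is at most $\xi$.

## 4 Estimating a Table without Storing It

**Proposition 1.** *Let $n,d,\ell\ge2$, $0\le s\le\ell/2$ and $0<\eta<1/2$. There are an integer $\mu$ with $d^{\ell-s}\le\mu\le d^{\ell-s}\,\mathrm{poly}$ and a randomized one-pass algorithm using $d^{s+1}\,\mathrm{poly}$ bits with the following guarantee. Let $f\ge0$ be a table on $[d]^\ell$ of total mass at most $1$ and rank at most $n$. Given a Poisson sample of $f$ with intensity $\mu$, the algorithm outputs a representation of a table $\hat f$ such that*
$$\mathbb E\min\{1,\|\hat f-f\|_1\}\le\eta .$$
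*On every input, the law of the output depends only on the input multiset. Reading a sample takes time $\mathrm{poly}$, producing the output takes time $d^{s+1}\,\mathrm{poly}$, and evaluating a prefix sum of $\hat f$ takes time $\mathrm{poly}$.*

### 4.1 Two tools

A *sign matrix* with $\tau$ rows has independent rows, each consisting of 4-wise independent uniform signs multiplied by $\tau^{-1/2}$. If it has $N$ columns, a seed of $O(\tau\log 2N)$ bits specifies it, and each entry is computable in time $\mathrm{polylog}(2N)$. For $0<\delta<1/2$, set
$$r=\lceil192\,n\ln(n/\delta)\rceil,\qquad \tau=\lceil192\,r\ln(r/\delta)\rceil+16r\ell .$$

Let $\tilde X$ be a table on $[d]^k$, where $1\le k\le\ell$. For $1\le i<k$, draw independent sign matrices $L_i$ of size $\tau\times d^i$ and $\Omega_i^\top$ of size $r\times d^{k-i}$. Put $L_0=\Omega_k=1$. Let $U_i=\tilde X^{(i)}\Omega_i$, and let $U_i[x]$ consist of the rows of $U_i$ whose last letter is $x$. The *sketch* of $\tilde X$ consists of
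$$Y_i=L_iU_i\quad(1\le i<k),\qquad Z_i(x)=L_{i-1}U_i[x]\quad(1\le i\le k,\ x\in[d]).$$
It is linear in $\tilde X$ and has $O(\ell d\tau r)$ entries. The matrices $U_i$ are never stored. The *reconstruction* is
$$\hat X(x_1\cdots x_k)=Z_1(x_1)\,Y_1^+\,Z_2(x_2)\,Y_2^+\cdots Y_{k-1}^+\,Z_k(x_k).\tag{1}$$

**Lemma 1.** *Fix tables $X$ and $\tilde X$ on $[d]^k$, with $X$ of rank at most $n$. There is an event $\mathcal E$ of probability at least $1-2\ell\delta$ such that the reconstruction from the sketch of $\tilde X$ satisfies*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat X-X\|_2^2\big]\le25\ell^2\|\tilde X-X\|_2^2 .$$

**Lemma 2.** *Fix symmetric $S\times S$ matrices $G$ and $\hat G$, with $G\succeq0$ of rank at most $n$. Let $g$ be an integer with $2^g\ge3\sqrt S$, and let $\Omega^\top$ be an $r\times S$ sign matrix. Let $\Pi$ be the orthogonal projection onto the column space of $\hat G^g\Omega$. With probability at least $1-\delta$,*
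$$\operatorname{tr}\big((I-\Pi)G\big)\le3n\|\hat G-G\|.$$

Both lemmas are proved in Appendix B. Neither involves a condition number.

### 4.2 The algorithm

Write each word as $(u,v)$, where $v$ has length $s$. There are $D=d^{\ell-s}$ prefixes and $S=d^s\le D$ suffixes. Let $C$ be a large absolute constant, and set
$$\delta=\Big(\frac{\eta}{Cn\ell}\Big)^2,\qquad g=2\lceil\log_2(2S)\rceil .$$
Let $R$, $M$ and $J$ be, in this order, the least powers of two such that
$$R\ge\frac{CSn^2g}{\eta^4},\qquad M\ge\max\Big\{R,\frac{CD\ell^2r}{\eta^2}\Big\},\qquad J\ge\log_2M+3 .$$
Put $\mu=JM$. Send each sample to one of $J$ streams, independently and uniformly at random.

1. **The marginal stream** keeps the number $c(v)$ of its samples with suffix $v$.
2. **The sketch stream** keeps, for each $v$, the sketch of the table $u\mapsto N(u,v)$, where $N$ counts its samples. All $S$ sketches use the same sign matrices.
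3. **The pair streams** are indexed by $a=0,\dots,J-3$. A sample $(u,v)$ in stream $a$ receives a uniform tag $z\in[2^a]$ and falls in the *cell* $(a,u,z)$. A $g$-wise independent hash selects each cell with probability $R/M$. We store the samples in selected cells, together with their cell names. If there are more than $10JR/\eta$ of them, we stop storing and output $\hat f=0$.

Otherwise the output is computed as follows. Let $\nu(v)$ be the least integer power of $4$ that is at least $2c(v)/M+1/S$. Call a cell *useful* if it is selected and contains exactly two samples. Writing $v,v'$ for their suffixes and $e_v$ for the standard basis vectors, form the sparse matrix
$$\hat G=\frac1R\sum_{\text{useful cells}}\frac{e_ve_{v'}^\top+e_{v'}e_v^\top}{2\sqrt{\nu(v)\nu(v')}} .$$
Compute the space in Lemma 2 using a fresh $\Omega$, and let $(\phi_j)$ be an orthonormal basis of it. This basis has at most $r$ elements. By linearity, the stored sketches give the sketch of each table
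$$\tilde X_j(u)=\frac1M\sum_vN(u,v)\frac{\phi_j(v)}{\sqrt{\nu(v)}} .$$
Let $\hat X_j$ be its reconstruction (1), and output
$$\hat f(u,v)=\sqrt{\nu(v)}\sum_j\hat X_j(u)\phi_j(v).\tag{2}$$

The stream labels and tags are drawn independently for each sample, and the summary ignores order. The law of the output therefore depends only on the input multiset.

### 4.3 Proof of Proposition 1

By Poisson splitting, the streams are independent Poisson samples of $f$ with intensity $M$, and different cells have independent contents. The expected number of samples in selected cells is at most $JR$. The storage limit is thus exceeded with probability at most $\eta/10$, and we analyze the algorithm without it.

**Step 1: the weights.** Let $f_*(v)=\sum_uf(u,v)$. We claim that, except with probability $\eta/10$,
$$\nu(v)\ge\max\{f_*(v),1/S\}\ \text{ for all }v,\qquad\sum_v\nu(v)\le20.\tag{3}$$
If $f_*(v)>1/S$, the Poisson lower tail gives $\Pr[c(v)<Mf_*(v)/2]\le e^{-M/(8S)}$. Chebyshev's inequality gives $\Pr[\sum_vc(v)>2M]\le1/M$. Outside these events (3) holds. Since $M\ge R$, their total probability $Se^{-M/(8S)}+1/M$ is at most $\eta/10$.

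Fix $\nu$ satisfying (3). For $f(u)>0$, let
$$p_u(v)=\frac{f(u,v)}{f(u)},\qquad y_u(v)=\frac{p_u(v)}{\sqrt{\nu(v)}},$$
and set both to zero when $f(u)=0$. The vectors $y_u$ span a space of dimension at most $n$. Since $p_up_u^\top\preceq\operatorname{diag}(p_u)$,
$$\sum_uf(u)y_uy_u^\top\preceq\operatorname{diag}(f_*/\nu)\preceq I,\qquad\text{and hence}\qquad\sum_uf(u)\|y_u\|_2^2\le n.\tag{4}$$

**Step 2: the mean of $\hat G$.** The number of samples in cell $(a,u,z)$ is Poisson with mean $\lambda_a=Mf(u)2^{-a}$. Given that there are two, their suffixes are independent draws from $p_u$. Therefore
$$G:=\mathbb E\hat G=\sum_u\omega(u)y_uy_u^\top,\qquad \omega(u)=\frac1M\sum_a2^a\frac{\lambda_a^2e^{-\lambda_a}}2=f(u)\sum_a\frac{\lambda_ae^{-\lambda_a}}2 .$$
In particular, $G$ is positive semidefinite and has rank at most $n$.

Each term of the last sum is at most $\int_{\lambda_a/2}^{\lambda_a}e^{-x}dx$, and these intervals do not overlap. If $f(u)\ge1/M$, then some $\lambda_a$ lies in $[1,2)$, and its term is at least $e^{-2}>1/8$. Thus
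$$\omega(u)\le f(u)\ \text{ for all }u,\qquad\omega(u)\ge f(u)/8\ \text{ if }f(u)\ge1/M.\tag{5}$$

**Step 3: concentration.** Let $W_c$ be the contribution of cell $c$ to $\hat G$, and put $\kappa=S/R$. By (3), $\|W_c\|\le\kappa$. For a useful cell,
$$W_c^2\preceq\frac{e_ve_v^\top+e_{v'}e_{v'}^\top}{2R^2\nu(v)\nu(v')}\preceq\frac{\kappa}{2R}\Big(\frac{e_ve_v^\top}{\nu(v)}+\frac{e_{v'}e_{v'}^\top}{\nu(v')}\Big).$$
Taking expectations and using (3) and (5),
$$\sum_c\mathbb EW_c^2\preceq\kappa\sum_u\omega(u)\operatorname{diag}(p_u/\nu)\preceq\kappa I .$$

Suppose first that the $W_c$ are fully independent. Apply matrix Bernstein with $\sigma^2=\kappa$ and $\rho=2\kappa$, and integrate the tail. Since $g\kappa\le1$, this gives
$$\mathbb E\operatorname{tr}(\hat G-G)^g\le2S^2\big(C_0\sqrt{g\kappa}\big)^g$$
for an absolute constant $C_0$. Every term in the expansion of the left side involves at most $g$ cells, so the same bound holds under $g$-wise independence. As $g$ is even and $2S^2\le2^g$,
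$$\mathbb E\|\hat G-G\|\le2C_0\sqrt{g\kappa}\le\frac{2C_0\eta^2}{n\sqrt C}.\tag{6}$$

**Step 4: the error of projecting.** Split the prefixes according to whether $f(u)\ge1/M$, and apply Cauchy–Schwarz to each part. The prefixes with $f(u)<1/M$ have total mass at most $D/M$. On the event of Lemma 2, equations (4) and (5) give
$$\begin{aligned}\sum_uf(u)\|(I-\Pi)y_u\|_2&\le\sqrt{8\operatorname{tr}((I-\Pi)G)}+\sqrt{nD/M}\\&\le\sqrt{24n\|\hat G-G\|}+\sqrt{nD/M}.\end{aligned}\tag{7}$$

**Step 5: the error of sketching.** Condition also on the basis $(\phi_j)$, which is independent of the sketch stream and its sign matrices. Define
$$X_j(u)=f(u)\langle y_u,\phi_j\rangle=\sum_vf(u,v)\frac{\phi_j(v)}{\sqrt{\nu(v)}} .$$
The columns of $X_j^{(i)}$ are linear combinations of the columns of $f^{(i)}$, so $X_j$ has rank at most $n$. The counts $N(u,v)$ are independent Poisson variables, so
$$\mathbb E\|\tilde X_j-X_j\|_2^2=\frac1M\sum_v\frac{f_*(v)\phi_j(v)^2}{\nu(v)}\le\frac1M .$$
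Apply Lemma 1 to each $j$, conditionally on $N$. The intersection $\mathcal E$ of its events has probability at least $1-2\ell r\delta$, and
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_j\|\hat X_j-X_j\|_2^2\Big]\le\frac{25\ell^2r}{M}.\tag{8}$$

**Step 6: the total error.** We have $\sum_jX_j(u)\phi_j=f(u)\Pi y_u$. Apply Cauchy–Schwarz over $v$, using $\sum_v\nu(v)\le 25$, and then over $u$:
$$\begin{aligned}\|\hat f-f\|_1&\le5\sum_u\Big\|\sum_j\hat X_j(u)\phi_j-f(u)y_u\Big\|_2\\&\le5\Big(D\sum_j\|\hat X_j-X_j\|_2^2\Big)^{1/2}+5\sum_uf(u)\|(I-\Pi)y_u\|_2 .\end{aligned}$$
By (6), (7), (8) and the choice of $M$, the expectation of this quantity restricted to the good events is $O(\eta\,C^{-1/4})$. The good events fail with total probability at most $\eta/5+(1+2\ell r)\delta$. For large $C$, each of these two contributions is at most $\eta/2$. This proves the error bound.

**Step 7: memory and time.** The summary consists of $O(S\ell d\tau r)$ counters, $S\,\mathrm{poly}$ stored samples and $\mathrm{poly}$ seed bits. To bound the counters, we stop and output zero if the input exceeds $100\mu/\eta$ samples. This has probability at most $\eta/100$, which the slack in Step 6 absorbs. Each sample changes only $\mathrm{poly}$ counters.

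The output can be computed exactly in rational arithmetic, for three reasons.

- Each $\sqrt{\nu(v)}$ is a power of two.
- The scalings of the sign matrices cancel in (1) and do not affect $\Pi$.
- Formula (1) is homogeneous of degree one in $\tilde X$. We may therefore use an unnormalized orthogonal basis, and divide term $j$ of (2) by the squared length of its basis vector.

We compute $\hat G^g\Omega$ by $g$ sparse multiplications and orthogonalize its $r$ columns. We then take pseudoinverses of $\tau\times r$ matrices. By Cramer's rule, all the resulting numbers have $\mathrm{poly}$ bits. The time and space are $Sd\,\mathrm{poly}$.

Finally, we precompute the matrices $\sum_xZ_i(x)$ for each $j$, and the at most $2S$ prefix sums of each vector $\sqrt\nu\,\phi_j$. By (1) and (2), any prefix sum of $\hat f$ is then a sum of at most $r$ products of $O(\ell)$ small matrices. ∎

## 5 Lower Bound for Arbitrary Sequences

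We use the $K$-partite parity form of the conjecture of Feldman, Perkins and Vempala [23], which also underlies the lower bound in [1].

**Conjecture 1.** *Fix $K\ge3$ and $\beta>0$, and draw uniform functions $\sigma_1,\dots,\sigma_K:[d]\to\mathbb F_2$. A sample is a uniform $u\in[d]^K$ together with the label $\sum_i\sigma_i(u_i)$, flipped with probability $1/10$. As $d\to\infty$, every polynomial-time algorithm has advantage $o(1)$ in distinguishing $d^{K/2-\beta}$ such samples from samples with uniform labels.*

The idea is to replay a small pool of samples many times. A predictor that cannot memorize the pool does well on it only if the labels have structure.

**Proof of Theorem 2.** Let $b=\lfloor\frac14\log_2n\rfloor$ and $K+1=\lfloor b/(10\epsilon)\rfloor$. For large $n$ we have $b\ge12$, $K\ge3$ and $K+1\le\sqrt n$. Regard $\mathbb F_2^b$ as a subset of $[d]$, and let $\mathcal W=[d]^K\times\mathbb F_2^b$.

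Given functions $\sigma_i:[d]\to\mathbb F_2^b$, let $P_\sigma$ emit independent blocks $(u,y)\in\mathcal W$. Here $u$ is uniform, and $y=\sum_i\sigma_i(u_i)$ with each bit flipped independently with probability $1/10$.

This is an HMM with at most $(K+1)4^b\le n$ states. At position $i\le K$, the state records $i$, the partial sum and the increment $\sigma_i(u_i)$. It emits a uniform letter with that increment. At the last position the state records $y$.

Suppose the predictor uses at most $L=\lceil d^{K/3}\rceil$ bits for infinitely many $d$. Given a pool of blocks $w_1,\dots,w_L$, feed it $d^C$ blocks drawn uniformly from the pool with replacement. If it assigns conditional probability $q(w)$ to the block $w$ that occurs, call
$$\max\{0,\ln(|\mathcal W|q(w))\}$$
the *gain* on that block. The average gain $\Gamma$ over the blocks lies in $[0,\ln|\mathcal W|]$.

First suppose the pool is drawn from $P_\sigma$. Writing $H$ for binary entropy in nats, each block satisfies $\mathbb E\ln(|\mathcal W|P_\sigma(w))=b(\ln2-H(0.1))\ge0.36b$. The predictor's guarantee then gives, for every $\sigma$,
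$$\mathbb E\Gamma\ge0.36b-\epsilon(K+1)\ge0.26b\ge3 .$$

Now suppose the pool is uniform. Fix the predictor's coins, and let $Z$ be its memory at the start of a given block. Then $Z$ determines $q$, and the exponential of the gain has mean at most $2$ on an independent uniform block. By the Donsker–Varadhan inequality, the expected gain on $w_j$ is at most $I(w_j;Z)+\ln2$. The $w_j$ are independent, so $\sum_jI(w_j;Z)\le L\ln2$. The next index is uniform and independent of the pool and of $Z$. Hence $\mathbb E\Gamma\le2\ln2<1.4$.

Average $\Gamma$ over $\lceil\ln^3d\rceil$ fresh pools and compare the result with $2$. By Hoeffding's inequality, this distinguishes the two cases with advantage $1-o(1)$. It runs in polynomial time and uses at most $d^{K/2-1/4}$ blocks.

For uniform $\sigma$, the $b$ label coordinates use independent secrets. Given samples as in Conjecture 1, place their labels in a random coordinate. Simulate the earlier coordinates with secrets of our own, and fill the later ones uniformly. This hybrid test has advantage $(1-o(1))/b$, contradicting the conjecture. The memory therefore exceeds $d^{K/3}=d^{\Omega(\log n/\epsilon)}$ for all large $d$. ∎

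## 6 Information Theoretic Lower Bound

**Proof of Proposition 2.** Identify the alphabet with $[d/2]\times\{0,1\}$, and draw a uniform function $\sigma:[n]\times[d/2]\to\{0,1\}$. The chain cycles through its $n$ states from a known start. State $h$ emits $(i,\sigma(h,i))$ for a uniform $i$. The optimal log-loss per cycle is $n\ln(d/2)$.

Fix the predictor's coins, and let $Z$ be its memory at the start of a cycle. Its expected log-loss on the cycle is at least the entropy of the cycle given $Z$. The indices $i_1,\dots,i_n$ of the cycle are independent of $(\sigma,Z)$, and they select each entry of $\sigma$ with probability $2/d$. By Shearer's inequality, the excess loss is at least
$$H\big((\sigma(h,i_h))_{h\le n}\mid i_1,\dots,i_n,Z\big)\ge\frac2dH(\sigma\mid Z)\ge\frac2d\Big(\frac{nd}2-B\Big)\ln2 .$$
Divide by $n$ and average over the cycles and the coins. The claimed bound holds on average over $\sigma$, and hence for some $\sigma$. ∎

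## Appendix A: Proof of Theorem 1

Set
$$\Lambda=\ln(2d^\ell),\qquad\gamma=\frac1{8n\Lambda},\qquad\eta=\frac{\gamma}{24\ell\Lambda},$$
and let $\mu$ be given by Proposition 1. Let $\xi\le1/2$ be the largest power of $1/2$ such that
$$\xi n^2\big(1+\ln(\mu/\xi)\big)\le\eta^2/4 .$$
Put $m=\mu/\xi$. Then $d^s\le m\le d^{\ell-s}\,\mathrm{poly}$ and $\gamma m\ge1$.

**The predictor.** It works in segments of $m$ blocks of length $\ell$, and restarts with fresh coins after each segment. Each completed block is passed to the algorithm of Proposition 1 independently with probability $\xi$. At the start of a segment, and after every $\lceil\eta m\rceil$ blocks, the predictor computes the current output $\hat f$.

Define a distribution $q^\circ$ on blocks by letting $q^\circ(x\mid y)$ be proportional to $\max\{\hat f(yx),0\}$, or uniform if all these numbers vanish. Within a block, the predictor outputs the successive conditional distributions of
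$$q=\tfrac12q^\circ+\tfrac12\mathrm{Unif}([d]^\ell).$$

Each prediction needs $d$ prefix sums. The $O(1/\eta)$ recomputations in a segment cost $d^{s+1}\,\mathrm{poly}\le m\,d\,\mathrm{poly}$ in total. This gives the stated memory and running time.

For the error bound, fix a segment. Let $h_i$ be the hidden state at the start of its $i$th block, and put
$$f_b=\frac1m\sum_{i\le b}P_{h_i}\qquad(0\le b\le m).$$
This table has mass at most $1$. It has rank at most $n$, because $f_b(w)=\pi^\top A_w\mathbf 1$ for some vector $\pi$.

### A.1 Thinning removes the dependence

**Lemma 3.** *Fix $b\le m$. Given $h_1,\dots,h_{b+1}$, consider the total variation distance between the multiset retained from the first $b$ blocks and a Poisson sample of $f_b$ with intensity $\mu$. The expectation of this distance is at most $\eta$.*

**Proof.** Let $A=\sum_{w\in[d]^\ell}A_w$. Given the boundary states, the blocks are independent, and a block from $h$ to $h'$ has law $A_w(h,h')/A(h,h')$. Let $c(h,h')$ count the blocks of this type, and let $c(h)=\sum_{h'}c(h,h')$.

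The numbers of retained blocks of the different types are independent $\mathrm{Bin}(c(h,h'),\xi)$ variables. If they were independent $\mathrm{Poi}(\xi c(h)A(h,h'))$ variables instead, the multiset would be exactly a Poisson sample of $f_b$ with intensity $\xi m=\mu$. It is therefore enough to compare these two laws for the counts.

Replacing the binomials by $\mathrm{Poi}(\xi c(h,h'))$ variables costs at most $n^2\xi$ in total variation. Since $D_{KL}(\mathrm{Poi}(a)\|\mathrm{Poi}(a'))\le(a-a')^2/a'$, the remaining KL divergence is at most
$$\xi\sum_{h,h'}\frac{\big(c(h,h')-c(h)A(h,h')\big)^2}{c(h)A(h,h')},\tag{9}$$
where $0/0=0$.

Fix $(h,h')$ and write $a=A(h,h')$. Let $c_i$ and $W_i$ be the values of $c(h)$ and $c(h,h')-a\,c(h)$ after $i$ blocks. They change only when $h_i=h$. In that case the increment of $W$ has conditional mean zero and variance at most $a$, so
$$\mathbb E\Big[\frac{W_i^2}{c_i}\,\Big|\,h_1,\dots,h_i\Big]\le\frac{W_{i-1}^2+a}{c_i}\le\frac{W_{i-1}^2}{c_{i-1}}+\frac a{c_i}.$$
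Summing gives $\mathbb E[W_b^2/c_b]\le a(1+\ln m)$. Hence (9) has expectation at most $\xi n^2(1+\ln m)\le\eta^2/4$. By the inequalities of Pinsker and Jensen, the expected distance is at most $n^2\xi+\eta/2\le\eta$. ∎

Let $\hat f$ be the estimate used for block $i$, and put $\Delta_i=\min\{1,\|\hat f-f_{i-1}\|_1\}$. This estimate was computed after a deterministic number $b$ of blocks, and $\|f_{i-1}-f_b\|_1\le\eta$. The law of the algorithm's output depends only on its input multiset, so Lemma 3 and Proposition 1 give
$$\mathbb E\Delta_i\le3\eta.\tag{10}$$

### A.2 From estimates to predictions

**Lemma 4.** *Let $q_i$ be the distribution used for block $i$. Let $k_i$ be the number of earlier blocks in the segment that started in state $h_i$. Then $D_{KL}(P_{h_i}\|q_i)\le\Lambda$. If $k_i\ge\gamma m$, then also*
$$D_{KL}(P_{h_i}\|q_i)\le\ln\frac{4m}{k_i}+\frac{2\ell\Lambda}{\gamma}\Delta_i .$$

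**Proof.** The first claim follows from $q_i\ge1/(2d^\ell)$. For the second, write $f=f_{i-1}$, $\alpha=\|f\|_1\le1$ and $p=f/\alpha$.

Fix a prefix $y$ with $f(y)>0$. Taking positive parts cannot increase the distance to a nonnegative vector, and normalizing costs at most a factor of two. Therefore
$$f(y)\,\|p(\cdot\mid y)-q^\circ(\cdot\mid y)\|_1\le2\sum_x|f(yx)-\hat f(yx)| .$$
Summed over the prefixes of one length, the right side is at most $2\|f-\hat f\|_1$. Replacing the $\ell$ conditional distributions one at a time gives
$$\alpha\|p-q^\circ\|_1\le2\ell\|f-\hat f\|_1 .$$

Let $\mathcal B=\{w:q^\circ(w)<p(w)/2\}$. Then $p(\mathcal B)\le\|p-q^\circ\|_1$. By the definition of $f$, we have $P_{h_i}\le(m\alpha/k_i)\,p$ pointwise. Hence
$$P_{h_i}(\mathcal B)\le\min\Big\{1,\frac{2\ell}{\gamma}\|f-\hat f\|_1\Big\}\le\frac{2\ell}\gamma\Delta_i .$$
Outside $\mathcal B$ we have $q_i\ge p/4$, so $\ln(P_{h_i}/q_i)\le\ln(4m/k_i)$. On $\mathcal B$ this logarithm is at most $\Lambda$. Taking the expectation under $P_{h_i}$ proves the lemma. ∎

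### A.3 Completing the proof

Let $m_h$ be the number of blocks in the segment that start in state $h$. On these blocks, $k_i$ takes the values $0,1,\dots,m_h-1$. So at most $n\lceil\gamma m\rceil\le2n\gamma m$ blocks have $k_i<\gamma m$. Moreover,
$$\sum_{i:\,k_i\ge1}\ln\frac m{k_i}\le\sum_h\ln\frac{m^{m_h}}{m_h!}\le\sum_hm_h\ln\frac{em}{m_h}\le m\ln(en).$$
Lemma 4 and (10) now give
$$\sum_{i=1}^m\mathbb E\,D_{KL}(P_{h_i}\|q_i)\le m\Big(\ln(4en)+2n\gamma\Lambda+\frac{6\ell\Lambda\eta}\gamma\Big)\le m(\ln n+3).$$

By the chain rule, the left side is the total KL error on the segment against a predictor that is also told the hidden state at the start of each block. The optimal prediction from the observations alone is a conditional average of those predictions. By convexity, the same bound holds against it.

The bound holds for every initial distribution, and so for every segment. Errors are nonnegative, so it also covers an incomplete last segment. The average KL error over $T$ steps is therefore at most
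$$\frac1T\Big(\frac T{m\ell}+1\Big)m(\ln n+3)\le\frac{\ln n+4}\ell$$
whenever $T\ge m\ell(\ln n+3)$. This threshold is $d^{\ell-s}\,\mathrm{poly}$. ∎

## Appendix B: Proofs of the Sketching Lemmas

**Lemma 5.** *Let $L$ be a sign matrix with $t$ rows, let $V$ be a fixed matrix with at most $\rho$ orthonormal columns, and let $B$ be a fixed matrix.*

*(a) If $t\ge192\rho\ln(\rho/\delta)$, then $\sigma_{\min}(LV)\ge1/2$ with probability at least $1-\delta$.*

*(b) $\mathbb E\|LB\|_2^2=\|B\|_2^2$.*

*(c) If $V^\top B=0$, then $\mathbb E\|V^\top L^\top LB\|_2^2\le(\rho/t)\|B\|_2^2$.*

**Proof.** Let $\chi$ be an unscaled row. For vectors $a$ and $b$, 4-wise independence gives
$$\mathbb E\langle\chi,a\rangle\langle\chi,b\rangle=\langle a,b\rangle,\qquad\mathbb E\langle\chi,a\rangle^2\langle\chi,b\rangle^2\le\|a\|_2^2\|b\|_2^2+2\langle a,b\rangle^2 .$$
Parts (b) and (c) follow entry by entry from the independence of the rows.

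For (a), let $y=V^\top\chi$. For a unit vector $z$, we have $\mathbb E\langle y,z\rangle^2=1$ and $\mathbb E\langle y,z\rangle^4\le3$. Also $\Pr[\|y\|_2^2>12\rho]\le1/12$. By Cauchy–Schwarz,
$$\mathbb E\big[yy^\top\mathbf 1\{\|y\|_2^2\le12\rho\}\big]\succeq\big(1-\sqrt{3/12}\big)I=I/2 .$$
By matrix Chernoff, the sum of $t$ such truncated matrices has least eigenvalue at least $t/4$, except with probability $\rho e^{-t/(192\rho)}\le\delta$. The untruncated sum dominates it. ∎

Both proofs below use one identity. Let $B=B_0+E$, where $B_0$ has rank at most $n$. Let $V$ be an orthonormal basis of the row space of $B_0$, and let $\Omega^\top$ be a sign matrix with $r$ rows. By Lemma 5(a), $\sigma_{\min}(\Omega^\top V)\ge1/2$ with probability at least $1-\delta$.

On this event, $W=(V^\top\Omega)^+V^\top$ satisfies $\|W\|\le2$ and $B_0\Omega W=B_0$. If $\Pi$ projects orthogonally onto the column space of $B\Omega$, then
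$$(I-\Pi)B=(I-\Pi)(B-B\Omega W)=(I-\Pi)(E-E\Omega W).\tag{11}$$

### B.1 Proof of Lemma 1

Put $E=\tilde X-X$. For $1\le i<k$, let $\mathcal P_i=U_iY_i^+L_i$. It acts on a table $F$ by multiplying $F^{(i)}$ on the left.

We have $\mathcal P_iU_{i+1}[x]=U_iY_i^+Z_{i+1}(x)$, and $U_k$ is $\tilde X$ written as a column. Induction on $i$ therefore shows that (1) equals $\mathcal P_1\cdots\mathcal P_{k-1}\tilde X$. Consequently,
$$\tilde X-\hat X=\sum_{i=1}^{k-1}\mathcal P_1\cdots\mathcal P_{i-1}(I-\mathcal P_i)\tilde X.\tag{12}$$

Let $V_i$ be an orthonormal basis of the column space of $U_i$, and let $\Pi_i=V_iV_i^\top$. Let $\mathcal F_i$ be the event preceding (11), for $B_0=X^{(i)}$ and $\Omega=\Omega_i$. Let $\mathcal G_i$ be the event $\sigma_{\min}(L_iV_i)\ge1/2$. Each fails with probability at most $\delta$. Let $\mathcal E$ be the intersection of all these events.

On $\mathcal F_i$, equation (11) gives $\|(I-\Pi_i)\tilde X^{(i)}\|_2\le\|E\|_2+2\|E^{(i)}\Omega_i\|_2$. By Lemma 5(b),
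$$\mathbb E\big[\mathbf 1_{\mathcal F_i}\|(I-\Pi_i)\tilde X^{(i)}\|_2^2\big]\le9\|E\|_2^2.\tag{13}$$

Now fix $\Omega_i$. Write $U_i=V_iK$, where $K$ has full row rank. On $\mathcal G_i$, the matrix $L_iV_i$ has full column rank, so $Y_i^+=K^+(L_iV_i)^+$ and $\mathcal P_i=V_i(L_iV_i)^+L_i$. For a fixed matrix $B$, with $B_\perp=(I-\Pi_i)B$, it follows that
$$\mathcal P_iB-\Pi_iB=V_i\big(V_i^\top L_i^\top L_iV_i\big)^{-1}V_i^\top L_i^\top L_iB_\perp .$$
The inverse has norm at most $4$. Lemma 5(c) therefore gives
$$\mathbb E\big[\mathbf 1_{\mathcal G_i}\|\mathcal P_iB-\Pi_iB\|_2^2\big]\le\frac{16r}\tau\|B_\perp\|_2^2\le\frac1\ell\|B_\perp\|_2^2 .$$

This has two consequences. By the triangle inequality in $L^2$ and Cauchy–Schwarz,
$$\mathbb E\big[\mathbf 1_{\mathcal G_i}\|\mathcal P_iB\|_2^2\big]\le\big(\|\Pi_iB\|_2+\ell^{-1/2}\|B_\perp\|_2\big)^2\le(1+1/\ell)\|B\|_2^2.\tag{14}$$
Since $\mathcal P_iB-\Pi_iB$ is orthogonal to $B_\perp$,
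$$\mathbb E\big[\mathbf 1_{\mathcal G_i}\|(I-\mathcal P_i)B\|_2^2\big]\le(1+1/\ell)\|B_\perp\|_2^2.\tag{15}$$

The map $\mathcal P_i$ and the events $\mathcal F_i,\mathcal G_i$ depend only on $(L_i,\Omega_i)$, and these pairs are independent. In term $i$ of (12), apply (14) successively to $\mathcal P_1,\dots,\mathcal P_{i-1}$, and then apply (15) and (13). The second moment of that term on $\mathcal E$ is at most $9(1+1/\ell)^i\|E\|_2^2\le9e\|E\|_2^2$. Summing the terms and adding $E$ gives
$$\big(\mathbb E[\mathbf 1_{\mathcal E}\|\hat X-X\|_2^2]\big)^{1/2}\le\big(1+3\sqrt e\,(k-1)\big)\|E\|_2\le5\ell\|E\|_2 .\qquad∎$$

### B.2 Proof of Lemma 2

Let $\zeta=\|\hat G-G\|$. By Weyl's inequality, at most $n$ singular values of $\hat G$ exceed $\zeta$. Thus $\hat G^g=B_0+E$, where $B_0$ has rank at most $n$ and $\|E\|\le\zeta^g$. Since $\|\Omega\|\le\|\Omega\|_2=\sqrt S$, equation (11) gives, with probability at least $1-\delta$,
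$$\|(I-\Pi)\hat G^g\|\le(1+2\sqrt S)\zeta^g\le(2\zeta)^g .$$

Let $z$ be a unit vector with $\Pi z=0$. Jensen's inequality in an eigenbasis of $\hat G$ gives $\|\hat Gz\|_2^g\le\|\hat G^gz\|_2\le(2\zeta)^g$. Hence $z^\top Gz\le3\zeta$. The positive semidefinite matrix $(I-\Pi)G(I-\Pi)$ therefore has norm at most $3\zeta$ and rank at most $n$, so its trace is at most $3n\zeta$. ∎
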